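# A Short Proof of Global Attitude Synchronization of Networked Rigid Bodies Under Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Meng, and Zhang showed that a kinematic protocol built from multiplicative quaternion errors synchronizes networked rigid bodies from all initial physical attitudes if and only if the fixed directed topology is quasi-strongly connected. Their theorem uses a prescribed rule for the signs of the initial quaternions. This paper gives a short, self-contained proof under the same assumptions. One comparison with the linear Laplacian flow shows that a root approaches the rim of every limiting spherical cap that encloses the network and is smaller than a hemisphere. The smallest such cap must then be a point. No change of coordinates, decomposition of the graph, invariance principle, or consensus theorem is used.

## I. Introduction

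Attitude synchronization is a basic task for formations of spacecraft, aerial vehicles, and robots: all bodies must reach one orientation while each hears only from its neighbors. Unit quaternions describe orientations without singularities, but protocols based on their multiplicative errors are nonlinear. When communication is directed, there is in general no gradient structure to exploit.

In [1], Zhang, Meng, and Zhang showed that quasi-strong connectivity is necessary and sufficient for such a protocol to synchronize arbitrary initial physical attitudes, once each is represented by a quaternion of prescribed sign. Their analysis first treats the roots with two energy functions and Barbalat's lemma. It then reaches the other bodies through changes of inertial frame, which are constructed case by case.

A shorter route is available from the literature on consensus on spheres. Quaternion protocols can be rewritten as consensus protocols on the three-sphere [2]. Lageman and Sun [3, Theorem 2] proved convergence from an open hemisphere under quasi-strongly connected topologies; see also [4], where their result is restated and an exponential rate is obtained. Their tool is the gnomonic projection, used earlier for attitudes in [5]. In [6], a lifting to the ambient space is used instead, and switching topologies are covered. Both transformations lead to a Euclidean consensus system with state-dependent weights. Its convergence still has to be established, by a theorem of the kind proved in [7], [8].

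The proof given here removes both the transformation and the convergence theorem. Several of its ingredients are known. The monotonicity of the smallest height of the agents above a hyperplane is standard in hemisphere arguments such as [9], and appears for the scalar parts in [1, Lemma 3]. Laplacian differential inequalities are studied in [10]. The use of a positive column of a stochastic matrix goes back to Markov (see [11]), and similar root estimates are common in consensus theory, e.g., [12, Proposition 4.9]. The contributions are as follows.

1) The main theorem of [1] is proved in full from a single dynamical estimate, which involves only the exponential of the constant Laplacian matrix. Root and non-root bodies are treated together.

2) Synchronization is deduced by maximizing the limiting smallest height over all directions. This step is modeled on the classical fact that a smallest enclosing ball of positive radius has more than one contact point. It replaces the convergence theorem, and to our knowledge it has not been used for this problem before.

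3) The same argument covers time-varying weights, provided that the corresponding linear system reaches consensus from every starting time.

Section II collects preliminaries, and Section III states the problem. Section IV proves the estimate for a root, and Section V proves the theorem. Examples and conclusions follow in Sections VI and VII. None of the cited results is used in the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb{S}^3$ is the unit sphere of $\mathbb{R}^4$, $\boldsymbol I$ is an identity matrix, and $\boldsymbol 1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise. For $\boldsymbol q\in\mathbb{R}^3$, $\boldsymbol q^\times$ is the skew-symmetric matrix of the map $\boldsymbol y\mapsto\boldsymbol q\times\boldsymbol y$. It satisfies $\boldsymbol q^\times\boldsymbol q=\boldsymbol 0$ and $(\boldsymbol q^\times)^2=\boldsymbol q\boldsymbol q^{\mathrm T}-\|\boldsymbol q\|^2\boldsymbol I$.

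## II. Preliminaries

### A. Graph theory

Let $\mathscr G$ be a directed graph on $\mathscr N=\{1,\dots,N\}$ with adjacency matrix $\mathscr A=[a_{ij}]\geqslant 0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$, and $j$ is then a neighbor of $i$. The Laplacian matrix is $\mathscr L=\operatorname{diag}\{d_i\}-\mathscr A$, where $d_i=\sum_j a_{ij}$. A *root* is a node with a directed path to every node, paths of length zero included. The graph is *quasi-strongly connected* if it has a root.

**Lemma 1.** *For $t\geqslant0$, the matrix $\boldsymbol P(t)\triangleq e^{-\mathscr Lt/2}$ is nonnegative and has unit row sums. If $r$ is a root, then $\gamma\triangleq\min_i P_{ir}(1)>0$.*

*Proof.* The row sums equal one because $\mathscr L\boldsymbol 1=\boldsymbol 0$. With $d=\max_i d_i$ we have $d\boldsymbol I-\mathscr L\geqslant\mathscr A\geqslant0$, so

$$\boldsymbol P(t)=e^{-dt/2}e^{(d\boldsymbol I-\mathscr L)t/2}\geqslant e^{-dt/2}\sum_{k\geqslant0}\frac{(t/2)^k}{k!}\mathscr A^k\geqslant0 .$$

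A path of length $k$ from $r$ to $i$ gives $(\mathscr A^k)_{ir}>0$. □

### B. Attitude kinematics

The attitude of body $i$ is represented by a quaternion $\boldsymbol x_i=[\varepsilon_i,\boldsymbol q_i^{\mathrm T}]^{\mathrm T}\in\mathbb S^3$, with scalar part $\varepsilon_i$ and vector part $\boldsymbol q_i=[q_i^{(1)},q_i^{(2)},q_i^{(3)}]^{\mathrm T}$. The quaternions $\pm\boldsymbol x_i$ describe the same physical attitude. With $\boldsymbol\omega_i$ the body-frame angular velocity, the kinematics is

$$\dot{\boldsymbol x}_i=\frac12\boldsymbol E_i\boldsymbol\omega_i,\qquad \boldsymbol E_i\triangleq\begin{bmatrix}-\boldsymbol q_i^{\mathrm T}\\ \varepsilon_i\boldsymbol I+\boldsymbol q_i^\times\end{bmatrix}.\tag{1}$$

Since $\boldsymbol x_i^{\mathrm T}\boldsymbol E_i=\boldsymbol 0$, the motion stays on $\mathbb S^3$. Block multiplication gives

$$\boldsymbol E_i\boldsymbol E_i^{\mathrm T}=\begin{bmatrix}\|\boldsymbol q_i\|^2&-\varepsilon_i\boldsymbol q_i^{\mathrm T}\\-\varepsilon_i\boldsymbol q_i&\varepsilon_i^2\boldsymbol I-(\boldsymbol q_i^\times)^2\end{bmatrix}=\boldsymbol I-\boldsymbol x_i\boldsymbol x_i^{\mathrm T}.\tag{2}$$

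## III. Problem formulation

The protocol of [1] is

$$\boldsymbol\omega_i=-\sum_j a_{ij}\boldsymbol q_{i,j},\qquad \boldsymbol q_{i,j}\triangleq\varepsilon_j\boldsymbol q_i-\varepsilon_i\boldsymbol q_j+\boldsymbol q_i^\times\boldsymbol q_j,\tag{3}$$

where $\boldsymbol q_{i,j}$ is the vector part of the multiplicative quaternion error. Of the two quaternions that represent the initial attitude of body $i$, the one chosen satisfies the following rule:

$$\text{the first nonzero entry of }\big(\varepsilon_i(0),\,q_i^{(3)}(0),\,q_i^{(2)}(0),\,q_i^{(1)}(0)\big)\text{ is positive.}\tag{4}$$

This is exactly the convention $\boldsymbol x_i(0)\in S_1\cup S_2$ of [1, (7)–(9)], and it excludes no physical attitude. *Global attitude synchronization* means that

$$\lim_{t\to\infty}\|\boldsymbol x_i(t)-\boldsymbol x_j(t)\|=0,\quad\forall i,j\in\mathscr N,\tag{5}$$

for all initial quaternions satisfying (4). Thus both the scalar parts and the vector parts must synchronize.

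Observe that $\boldsymbol q_{i,j}=-\boldsymbol E_i^{\mathrm T}\boldsymbol x_j$. By (1)–(3), the closed loop is therefore

$$\dot{\boldsymbol x}_i=\frac12(\boldsymbol I-\boldsymbol x_i\boldsymbol x_i^{\mathrm T})\sum_j a_{ij}\boldsymbol x_j=\frac12\sum_j a_{ij}(\boldsymbol x_j-\boldsymbol x_i)+g_i\boldsymbol x_i,\tag{6}$$

where $g_i\triangleq\frac12\sum_j a_{ij}(1-\boldsymbol x_i^{\mathrm T}\boldsymbol x_j)\geqslant0$. This is a smooth system on a compact manifold, so its solutions are unique and exist for all $t\geqslant0$.

## IV. Behavior of a root-related rigid body

Fix a solution of (6). For a direction $\boldsymbol w\in\mathbb S^3$, call $\boldsymbol w^{\mathrm T}\boldsymbol x_i$ the *height* of body $i$, and define

$$m_{\boldsymbol w}(t)\triangleq\min_{i\in\mathscr N}\boldsymbol w^{\mathrm T}\boldsymbol x_i(t),\qquad \ell(\boldsymbol w)\triangleq\liminf_{t\to\infty}m_{\boldsymbol w}(t).$$

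Geometrically, $\{\boldsymbol x\in\mathbb S^3:\boldsymbol w^{\mathrm T}\boldsymbol x\geqslant\ell(\boldsymbol w)\}$ is the smallest cap centered at $\boldsymbol w$ that encloses the network in the limit. The next lemma places a root on its rim.

**Lemma 2.** *Let $r$ be a root. If $m_{\boldsymbol w}(t_0)>0$ for some $t_0\geqslant0$, then*

$$\lim_{t\to\infty}\boldsymbol w^{\mathrm T}\boldsymbol x_r(t)=\ell(\boldsymbol w)>0.$$

*Proof.* Write $m=m_{\boldsymbol w}$, $h_i=\boldsymbol w^{\mathrm T}\boldsymbol x_i$, $\boldsymbol h=[h_1,\dots,h_N]^{\mathrm T}$, and $\boldsymbol G=\operatorname{diag}\{g_i\}\geqslant0$. By (6), $\dot{\boldsymbol h}=-\frac12\mathscr L\boldsymbol h+\boldsymbol G\boldsymbol h$. Hence, whenever $\boldsymbol h\geqslant\boldsymbol 0$ on $[s,t]$, Lemma 1 gives

$$\boldsymbol h(t)=\boldsymbol P(t-s)\boldsymbol h(s)+\int_s^t\boldsymbol P(t-\tau)\boldsymbol G(\tau)\boldsymbol h(\tau)\,\mathrm d\tau\geqslant\boldsymbol P(t-s)\boldsymbol h(s)\geqslant m(s)\boldsymbol 1.\tag{7}$$

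A first zero of $m$ after $t_0$ would contradict (7) with $s=t_0$. So (7) holds for all $t\geqslant s\geqslant t_0$. The bounded function $m$ is then nondecreasing on $[t_0,\infty)$ and converges to $\ell(\boldsymbol w)>0$.

For $s\geqslant t_0$ and every $i$, (7) also gives

$$h_i(s+1)-m(s)\geqslant\sum_j P_{ij}(1)\big(h_j(s)-m(s)\big)\geqslant\gamma\big(h_r(s)-m(s)\big).$$

Minimizing over $i$, we obtain

$$0\leqslant\gamma\big(h_r(s)-m(s)\big)\leqslant m(s+1)-m(s)\to0\quad\text{as }s\to\infty.$$

Thus $h_r$ has the same limit as $m$. □

**Remark 1.** *The proof uses only the inequality $\dot{\boldsymbol h}\geqslant-\frac12\mathscr L\boldsymbol h$. By [10, Theorem 6], this inequality forces all of its bounded solutions to reach consensus only when the graph is strongly connected. For a quasi-strongly connected graph, the missing information will come from varying $\boldsymbol w$.*

## V. Synchronization of all rigid bodies

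We can now prove the main theorem of [1], stated there as Theorem 2.

**Theorem 1.** *Consider $N$ rigid bodies with the kinematics (1) and the protocol (3) under a fixed topology $\mathscr G$. Let their initial physical attitudes be arbitrary and represented according to (4). Global attitude synchronization (5) is achieved if and only if $\mathscr G$ is quasi-strongly connected. In that case, all quaternions converge to a common constant quaternion.*

*Proof. Sufficiency:* Let $r$ be a root.

**Step 1): A direction of positive height.** For $\boldsymbol u=[1,\delta^3,\delta^2,\delta]^{\mathrm T}$,

$$\boldsymbol u^{\mathrm T}\boldsymbol x_i(0)=\varepsilon_i(0)+\delta q_i^{(3)}(0)+\delta^2q_i^{(2)}(0)+\delta^3q_i^{(1)}(0).$$

By (4), the lowest-order nonzero coefficient of each of these $N$ polynomials is positive. They are therefore all positive for small $\delta>0$, and Lemma 2 gives $\ell(\boldsymbol u/\|\boldsymbol u\|)>0$.

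**Step 2): The best direction.** Let $\boldsymbol p\in\mathbb S^3$ be any cluster point of $\boldsymbol x_r(t)$ as $t\to\infty$. If $\ell(\boldsymbol w)>0$, then $m_{\boldsymbol w}$ is positive at some time, so Lemma 2 yields

$$\ell(\boldsymbol w)=\boldsymbol w^{\mathrm T}\boldsymbol p\quad\text{whenever }\ell(\boldsymbol w)>0.\tag{8}$$

The function $\ell$ is continuous, because $|m_{\boldsymbol w}(t)-m_{\boldsymbol w'}(t)|\leqslant\|\boldsymbol w-\boldsymbol w'\|$ for all $t$. Let $\boldsymbol v$ maximize $\ell$ on $\mathbb S^3$. By Step 1, $\ell$ is positive at $\boldsymbol v$, and hence near $\boldsymbol v$. By (8), $\boldsymbol v$ is a local maximizer of $\boldsymbol w\mapsto\boldsymbol w^{\mathrm T}\boldsymbol p$ on $\mathbb S^3$. This forces $\boldsymbol v=\boldsymbol p$, since from any other point that function increases along a great circle toward $\boldsymbol p$. Therefore $\ell(\boldsymbol p)=\boldsymbol p^{\mathrm T}\boldsymbol p=1$, and

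$$\max_i\|\boldsymbol x_i(t)-\boldsymbol p\|^2=2-2m_{\boldsymbol p}(t)\to0 .$$

*Necessity:* We include the standard argument. Suppose that there is no root. Let $R_k$ be the set of nodes with a path to $k$, and choose $i$ with $R_i$ of minimal size. Since $i$ is not a root, $i\notin R_j$ for some $j$. The sets $R_i$ and $R_j$ are disjoint: a common node $k$ would satisfy $R_k=R_i$ by minimality, and then $i\in R_k\subseteq R_j$.

Start the bodies in $R_i$ at $[1,0,0,0]^{\mathrm T}$ and all others at $[0,1,0,0]^{\mathrm T}$, in accordance with (4). Each of $R_i$ and $R_j$ contains all neighbors of its members, so each is an autonomous subsystem of (6) that starts at an equilibrium. Bodies $i$ and $j$ never move, and (5) fails. □

**Remark 2.** *The projection route also has to show that the heights stay bounded away from zero. It then passes to $\boldsymbol y_i=\boldsymbol x_i/h_i$, derives a consensus system with the weights $a_{ij}h_j/(2h_i)$, proves or cites convergence for such variable weights, and returns to the sphere. Here, the estimate (7) that keeps the heights positive is the only dynamical estimate required. Like [1], the present proof gives no convergence rate; for rates, see [4].*

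Since the weights are never altered, the argument extends to switching topologies, which [1] lists as future work. This extension is not needed for Theorem 1.

**Corollary 1.** *Let the weights $a_{ij}(t)\geqslant0$ be piecewise continuous and locally bounded, and let $\boldsymbol P(t,s)$ be the transition matrix of $\dot{\boldsymbol z}=-\frac12\mathscr L(t)\boldsymbol z$. Suppose that for every $s\geqslant0$ there is a vector $\boldsymbol\pi(s)$ such that $\boldsymbol P(t,s)\to\boldsymbol 1\boldsymbol\pi(s)^{\mathrm T}$ as $t\to\infty$. Then, under (1), (3), and (4), all quaternions converge to a common constant quaternion.*

*Proof.* For $t\geqslant s$, the matrix $\boldsymbol P(t,s)$ is nonnegative with unit row sums. This follows as in Lemma 1, with $d$ bounding the degrees on $[s,t]$ and the Peano–Baker series replacing the exponential series. Hence (7) holds with $\boldsymbol P(t,s)$, and $m_{\boldsymbol w}$ is nondecreasing once it is positive. In particular, Step 1 remains valid.

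Each $\boldsymbol\pi(s)$ is a probability vector. We can therefore choose a node $r$, a point $\boldsymbol p\in\mathbb S^3$, and times $s_k\to\infty$ such that $\pi_r(s_k)\geqslant1/N$ and $\boldsymbol x_r(s_k)\to\boldsymbol p$. If $\ell(\boldsymbol w)>0$ and $k$ is large, letting $t\to\infty$ in (7) with $s=s_k$ gives

$$0\leqslant\frac1N\big(\boldsymbol w^{\mathrm T}\boldsymbol x_r(s_k)-m_{\boldsymbol w}(s_k)\big)\leqslant\ell(\boldsymbol w)-m_{\boldsymbol w}(s_k).$$

Letting $k\to\infty$ yields (8), and the rest of Step 2 applies unchanged. □

## VI. Examples

Two cases, both verifiable by hand, illustrate the role of the sign rule (4).

*Case 1:* The five spacecraft simulated in [1, Section VI]. Their initial pairs $(\varepsilon_i,q_i^{(3)})$ are

$$(0,\,0.3843),\quad(0,\,0.6863),\quad(0,\,0.0119),\quad(0.4796,\,-0.6879),\quad(0.5929,\,0.3325).$$

Three scalar parts vanish, but $2\varepsilon_i+q_i^{(3)}>0$ for all five bodies. So $[2,0,0,1]^{\mathrm T}/\sqrt5$ is a direction of positive height, and the vanishing scalar parts need no special treatment.

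*Case 2:* Three bodies on the complete graph with unit weights, started at

$$\boldsymbol x_k(0)=[\cos(2\pi k/3),\,\sin(2\pi k/3),\,0,\,0]^{\mathrm T},\qquad k=1,2,3.$$

These quaternions violate (4). They sum to zero, so by (6) they form an equilibrium with three different physical attitudes. Reversing the signs of the first two restores (4) without changing any attitude, and Theorem 1 then gives synchronization. Thus, here as in [1], "global" refers to all physical attitudes, and the signs of the initial quaternions cannot be left arbitrary.

## VII. Conclusions

Under the sign rule of [1], quasi-strong connectivity has been shown by an elementary argument to be necessary and sufficient for global attitude synchronization with the protocol (3). The nonlinear term of the closed loop can only raise positive heights, so a root attains the smallest height in the limit. Maximizing this height over all directions shrinks the enclosing cap to a point. The same argument applies to time-varying topologies whose linear Laplacian flow reaches consensus from every starting time.
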